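\documentclass{ifacconf}

\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\algrenewcommand\algorithmicrequire{\textbf{Given:}}
\algrenewcommand\algorithmicensure{\textbf{Return:}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\Spk}{\Sigma_{\mathrm{pk}}}
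\newcommand{\Sstab}{\Sigma_{\mathrm{stab}}}
\newcommand{\Scont}{\Sigma_{\mathrm{cont}}}
\newcommand{\Tdet}{T_{\mathrm{det}}}
\newcommand{\Trand}{T_{\mathrm{rand}}}

\begin{document}
\begin{frontmatter}

\title{The shortest experiment for stabilization of linear systems from noise-free data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how long a noise-free input-output experiment must be before a single linear time-invariant controller stabilizes every system that explains it. The unknown discrete-time linear system has $m$ inputs. It is known to be strictly proper, observable and stabilizable, with given upper bounds on its order and lag. Let $n$ and $\ell$ be the order and lag of the part that the inputs and the initial state can excite. If $n$ equals the order bound, the shortest experiment has length $n+\ell-1+\nu$, where $\nu$ is the \emph{least order of a stabilizing controller} (one more sample is needed if both $\nu$ and the initial state are zero). For online strategies that do not know the system, the optimal worst-case guarantee in this case is $n+2\ell-1$ if they are randomized and must succeed with probability one. It is $n+(m+1)\ell-1$, as for identification, if they are deterministic. We also find these three lengths for all other values of the bounds. They coincide when neither bound is attained. As a special case, we settle a question of Shakouri, van Waarde and Camlibel on input-state data.
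\end{abstract}

\begin{keyword}
Experiment design, data-driven control, output feedback, controller order, prior knowledge.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A stabilizing controller can sometimes be computed from data that do not determine the system. This observation of \cite{van2020data} is one of the main arguments for direct data-driven control. It raises a quantitative question in experiment design: How many samples does stabilization require, and can an experimenter who does not know the system get by with that number?

For identification from noise-free data, the answer is known. Persistently exciting inputs give an offline design \citep{willems2005note}, and the online design of \cite{van2021beyond} needs fewer samples. Given upper bounds on the order and lag of a minimal system, \cite{camlibel2024beyond} characterize the input-output data that identify it. On this basis, \cite{camlibel2025shortest} construct a deterministic online experiment that is shortest possible on every such system. Thus, for identification, neither randomization nor knowledge of the system can save a sample.

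For stabilization, the results on the shortest length that we know of concern state measurements. \cite{werner2024sample} show that there exist informative datasets whose size is the intrinsic dimension of the system. \cite{gramlich2023fast} give an online method for stabilizable systems that rests on partial identification. Using the informativity conditions of \cite{shakouri2025pk}, \cite{shakouri2025exp} characterize the universal offline inputs. They also prove that an online design is shortest when the inputs and the initial state cannot excite the whole state space, and they ask how the shortest length can be attained in general. For $n$ states, $m$ inputs and zero initial state, \cite{peregudin2026minimal} show that the shortest offline input that works for all controllable systems has length $mn+1$. They leave aside online designs with several inputs.

In this work, we solve the problem for noise-free \emph{input-output} data and linear time-invariant dynamic controllers. The systems are strictly proper and observable. The prior knowledge is stabilizability or controllability, together with a bound $N$ on the order and a bound $L$ on the lag. Let $n$ and $\ell$ be the order and lag of the part of the system that can be excited. When $n=N$, the problem has three different answers:
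\begin{center}
\begin{tabular}{ll}
shortest experiment that exists & $n+\ell-1+\nu$,\\
best randomized guarantee & $n+\ell-1+\ell$,\\
best deterministic guarantee & $n+\ell-1+m\ell$.
\end{tabular}
\end{center}
Here $\nu\leq\ell-1$ is the least order of a stabilizing controller. The first line holds for each system and initial state, with one extra sample if $\nu$ and the initial state are both zero. The other two lines are optimal in the worst case over the systems with given observability indices, where a randomized strategy must succeed with probability one. Hence, in the worst case, a deterministic experimenter pays the full price of identification, while randomization removes the dependence on the number of inputs. When $n<N$ and $\ell<L$, there is no such saving, even for an experimenter who knows the system. Theorems~\ref{th:shortest}, \ref{th:det} and~\ref{th:rand} give the exact lengths for all $L$ and $N$. Section~\ref{sec:state} specializes them to the question of \cite{shakouri2025exp}.

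The main step is a lower bound that turns any short informative dataset into a stabilizing controller of low order (Lemmas~\ref{lem:count} and~\ref{lem:extract}). Several other ingredients adapt known ideas. The use of unbounded families of consistent systems comes from \citep{van2020data,shakouri2025pk}. Corollary~\ref{cor:complete}(b) and Lemma~\ref{lem:greedy} are strictly proper counterparts of results in \citep{camlibel2024beyond,van2021beyond,camlibel2025shortest}, where a feedthrough term is allowed. The reduction to one input by static output feedback is classical \citep{brasch1970pole,davison1973properties}.

\section{Preliminaries}

\subsection{Notation and basic terminology}

We write $[i,j]$ for an integer interval, which is empty if $j<i$, and $v_{[i,j]}$ for the vector that stacks $v(i),\dots,v(j)$. The notation $[M;M']$ stacks two matrices. A nonzero polynomial is \emph{Schur} if its roots lie in the open unit disk. The reachable subspace of $(A,B)$ is $\cR(A,B)$.

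Fix $m,p\geq1$ and let $q\coloneqq m+p$. A \emph{system} is an observable model
\begin{equation}
\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\quad y(t)=Cx(t),
\end{equation}
with $t\geq0$, $u(t)\in\RR^m$ and $y(t)\in\RR^p$, taken up to similarity. Its \emph{indices} are its $p$ observability indices $0\leq\ell_1\leq\dots\leq\ell_p$. Its \emph{order} is $n=\sum_i\ell_i$, which may be zero, and its \emph{lag} is $\ell=\ell_p$. We put $w\coloneqq[u;y]$ and call $w_{[t,t+k-1]}$ a \emph{$k$-window}. The $k$-windows of all trajectories form a space $\fB_k$, of dimension $n+mk$ if $k\geq\ell$.

Let $M$ be a real polynomial matrix in $z$. We denote by $\langle M\rangle$ the $\RR[z]$-module generated by its rows, and by $\spn M$ their span over the field $\RR(z)$. The matrix $M^\hi$ collects the leading coefficient vectors of the rows, and $M$ is \emph{row reduced} if $M^\hi$ has full row rank. With $\sigma$ the forward shift, we use the following standard facts about a row reduced $M$, see \citep{forney1975minimal,kailath1980linear,willems1991paradigms}.
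\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A polynomial row $\delta$ annihilates all solutions of $M(\sigma)w=0$ if and only if $\delta\in\langle M\rangle$. In that case, only rows of $M$ of degree at most $\deg\delta$ occur in its expansion.
\item The leading coefficient of a nonzero polynomial row in $\spn M$ lies in the row space of $M^\hi$.
\item If $M(\zeta)$ has full row rank for all $\zeta\in\CC$, then all polynomial rows in $\spn M$ lie in $\langle M\rangle$. Every subspace of $\RR(z)^{1\times q}$ has a basis $M$ of this kind.
\end{enumerate}

By the same references, systems correspond to equations $R(\sigma)w=0$, where $R$ has rows $R_1,\dots,R_p$ of degrees $\ell_1,\dots,\ell_p$ and $R^\hi=[\,0\ \ P\,]$ with $P\in\RR^{p\times p}$ nonsingular. We also refer to $R$ as a system. It is controllable (resp., stabilizable) if and only if $R(\zeta)$ has full row rank for all $\zeta\in\CC$ (resp., all $|\zeta|\geq1$). We write $R_{<k}$ and $R_{\leq k}$ for the submatrices of rows of degree less than $k$ and at most $k$.

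A \emph{controller} is a model
\[
x_c(t+1)=A_cx_c(t)+B_cy(t),\quad u(t)=C_cx_c(t)+D_cy(t).
\]
It \emph{stabilizes} \eqref{eq:sys} if the characteristic polynomial of the closed loop is Schur. Removing unobservable controller states preserves this property, so we take controllers to be observable. They correspond to equations $K(\sigma)w=0$, where $K$ has $m$ rows and the first $m$ columns of $K^\hi$ are linearly independent. The row degrees of $K$ are the indices of the controller, and they add up to its order. The matrix $[R;K]$ is row reduced, and $\det[R;K]$ is a nonzero constant times the closed-loop characteristic polynomial.

\subsection{Data informativity and online strategies}

Fix $L,N\geq1$. Let $\Sstab$ and $\Scont$ be the sets of stabilizable and of controllable systems with lag at most $L$ and order at most $N$. Throughout, the prior knowledge $\Spk$ is either of these sets, and it contains the \emph{true system} $(A,B,C)$. An experiment of \emph{length} $T$ from the initial state $x_0$ yields
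\[
\cD=(u_{[0,T-1]},y_{[0,T]}).
\]
The set $\Sigma_\cD$ consists of the systems that can generate $\cD$ from some initial state. A system $R'$ with indices $\ell_i'$ lies in $\Sigma_\cD$ if and only if
\begin{equation}
\label{eq:consistent}
R_i'(\sigma)w(t)=0\quad\text{for all }i\text{ and }t\in[0,T-\ell_i'].
\end{equation}
Indeed, these equations do not involve $u(T)$, and any solution can be continued indefinitely by solving for the next output.

\begin{definition}[Data informativity]
\label{def:inf}
The data $\cD$ are
\begin{enumerate}[label=(\roman*)]
\item $\Spk$--\emph{informative for identification} if $\Sigma_\cD\cap\Spk$ has exactly one element;
\item $\Spk$--\emph{informative for stabilization} if some controller stabilizes every element of $\Sigma_\cD\cap\Spk$.
\end{enumerate}
We say simply \emph{informative} for property (ii).
\end{definition}

The restriction of the true system to $\cR(A,[\,B\ \ x_0\,])$ belongs to $\Spk$ and produces the same data for every input. It also has the same stabilizing controllers. We replace the true system by this restriction. Thus, without loss of generality,
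\begin{equation}
\label{eq:excited}
\cR(A,[\,B\ \ x_0\,])=\RR^n.
\end{equation}
From now on, $R$, $n$, $\ell$, $\ell_i$ and $\fB_k$ refer to this system.

The bounds $L$ and $N$ enter our results through one integer $\kappa$. It is the largest value to which one of the indices can be strictly raised within the bounds:
\begin{equation}
\label{eq:kappa}
\kappa\coloneqq\max_{i:\ \ell_i<L}\ \min\{L,\ \ell_i+N-n\}
\end{equation}
if $n<N$ and $\ell_1<L$, and $\kappa\coloneqq0$ otherwise. We also put
\[
h\coloneqq\max\{\ell,\kappa\}=\min\{L,\ \ell+N-n\}\geq1,
\]
which is the sharpened lag bound of \cite{camlibel2024beyond}. Note that $\kappa=0<\ell$ if $n=N$, while $\kappa>\ell$ if $n<N$ and $\ell<L$.

A \emph{deterministic strategy} selects each $u(t)$ as a function of $u_{[0,t-1]}$ and $y_{[0,t]}$. A \emph{randomized strategy} selects it as a measurable function of these data and a random seed. A strategy may depend on $m$, $p$, $L$ and $N$, but not on the true system or on $x_0$.

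\subsection{Problem statement}

Following \cite{shakouri2025exp}, let $T_*(x_0)$ be the least $T$ for which some input, applied to the true system from $x_0$, gives informative data of length $T$.

\begin{problem}
\label{prob:1}
(i) Determine $T_*(x_0)$. (ii) Determine the least lengths that deterministic and randomized strategies can guarantee.
\end{problem}

\section{Informativity Conditions}
\label{sec:inf}

This section expresses informativity in a form that is suited to counting samples. For $k\geq1$, let $H_k$ be the Hankel matrix with columns $w_{[t,t+k-1]}$, $t\in[0,T-k]$. We identify its left kernel with
\begin{align*}
\cN_k\coloneqq\{\delta\in\RR[z]^{1\times q}\mid{}&\deg\delta<k,\\
&\delta(\sigma)w(t)=0\text{ for }t\in[0,T-k]\},
\end{align*}
and we set $\cN_0\coloneqq\{0\}$ and $\rank H_0\coloneqq0$. Clearly, $\cN_k\subseteq\cN_{k+1}$, and $\cN_k$ contains the rows of $R_{<k}$. By (F1), we have $\im H_k=\fB_k$ if and only if $\cN_k\subseteq\langle R\rangle$.

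For a controller $K$, we consider the conditions
\begin{align}
\cN_\kappa&\subseteq\langle R\rangle,\label{eq:I}\\
\cN_k&\subseteq\spn[R_{<k};K]\quad\text{for all }k\in[1,\ell].\label{eq:II}
\end{align}
Three lemmas prepare the proof that they characterize informativity. The first one describes the consistent systems. Its proof uses only that $R\in\Sigma_\cD\cap\Sstab$, and not \eqref{eq:excited}.

\begin{lemma}
\label{lem:others}
Suppose that \eqref{eq:II} holds for some controller $K$, and let $R'\in\Sigma_\cD$ have indices $\ell_i'$. Then, every row of $R'$ of degree $k$ has the form
\begin{equation}
\label{eq:rowform}
\sum_{i:\ \ell_i\leq k}a_iz^{k-\ell_i}R_i+\delta,\qquad a_i\in\RR,\ \delta\in\cN_k.
\end{equation}
Moreover, $\ell_i'\geq\ell_i$ for all $i$. If $R'\in\Sstab$ and $\ell_i'>\ell_i$, then $\ell_i'\leq\kappa$.
\end{lemma}
\begin{pf}
Let $\rho$ be a row of $R'$ of degree $k$. Write its leading coefficient as $\sum_{i\leq j}a_iR_i^\hi$ with $a_j\neq0$. Assume that $\ell_j>k$. By \eqref{eq:consistent}, both $\rho$ and
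\[
z^{\ell_j-k}\rho-\sum_{i\leq j}a_iz^{\ell_j-\ell_i}R_i
\]
lie in $\cN_{\ell_j}$. By \eqref{eq:II}, the sum in this expression then lies in $\spn[R_{<\ell_j};K]$. This is impossible, since $[R;K]$ is nonsingular and $a_j\neq0$. Hence $\ell_j\leq k$, and subtracting $\sum_{i\leq j} a_iz^{k-\ell_i}R_i$ from $\rho$ gives \eqref{eq:rowform}.

The leading coefficients of the rows of $R'$ are independent. Thus, for every $k$, the matrix $R'_{\leq k}$ has at most as many rows as $R_{\leq k}$. This means that $\ell_i'\geq\ell_i$ for all $i$. If $R'\in\Sstab$, it follows that $\ell_i'\leq\min\{L,\ell_i+N-n\}$, and \eqref{eq:kappa} gives the last claim. \hfill$\blacksquare$
\end{pf}

The second lemma constructs consistent systems.

\begin{lemma}
\label{lem:perturb}
Let $\delta\in\cN_k\setminus\spn R$ and $\ell_j\leq k$. Take a real $\lambda>1$ at which $[R;\delta]$ has full row rank. Let $R^\varepsilon$ arise from $R$ by replacing $R_j$ with
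\[
(z-\lambda)^{k-\ell_j}R_j+\varepsilon\delta.
\]
If $k\leq\min\{L,\ell_j+N-n\}$, then $R^\varepsilon\in\Sigma_\cD\cap\Spk$ for all but finitely many $\varepsilon\in\RR$.
\end{lemma}
\begin{pf}
The matrix $R^\varepsilon$ has the same leading coefficients as $R$, satisfies \eqref{eq:consistent}, and obeys both bounds. If $\varepsilon\neq0$, it has full row rank wherever $[R;\delta]$ does. There remain finitely many points $\zeta$, all different from $\lambda$. If $R(\zeta)$ has full row rank at such a point, then so does $R^0(\zeta)$, and hence so does $R^\varepsilon(\zeta)$ for all but finitely many $\varepsilon$. \hfill$\blacksquare$
\end{pf}

The third lemma handles uncontrollable modes.

\begin{lemma}
\label{lem:auto}
For each polynomial row $\delta\in\spn R$, there is a unique $\xi_\delta\in\RR^{1\times n}$ such that $\delta(\sigma)w(t)=\xi_\delta A^tx(0)$ along all trajectories. The following are equivalent: $\delta\in\langle R\rangle$; $\xi_\delta=0$; $\xi_\delta A^tx_0=0$ for all $t\geq0$.
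\end{lemma}
\begin{pf}
By \eqref{eq:sys}, we have $\delta(\sigma)w=\xi_\delta x+\eta(\sigma)u$ for a constant row $\xi_\delta$ and a polynomial row $\eta$. Let $G(z)=C(zI-A)^{-1}B$. Since $R\,[I;G]=0$, we get
\[
\xi_\delta(zI-A)^{-1}B+\eta(z)=\delta\,[I;G]=0.
\]
Thus, $\eta=0$ and $\xi_\delta$ vanishes on $\cR(A,B)$. This gives the formula. The equivalences follow from (F1) and \eqref{eq:excited}. \hfill$\blacksquare$
\end{pf}

\begin{proposition}
\label{prop:inf}
A controller $K$ stabilizes all systems in $\Sigma_\cD\cap\Spk$ \emph{if and only if} it stabilizes the true system and \eqref{eq:I} and \eqref{eq:II} hold.
\end{proposition}
\begin{pf}
Put $\chi\coloneqq\det[R;K]$.

\emph{If.} Let $R'\in\Sigma_\cD\cap\Spk$, and write $R'=\Theta R+\Lambda K$ with rational $\Theta$ and $\Lambda$. Then $\det[R';K]=\chi\det\Theta$. Let $j$ be the number of rows of $R_{\leq\kappa}$. By Lemma~\ref{lem:others}, the first $j$ rows of $R'$ have degree at most $\kappa$, and $\ell_i'=\ell_i$ for $i>j$. By \eqref{eq:rowform}, \eqref{eq:I} and (F1), the first $j$ rows equal $DR_{\leq\kappa}$ for a square polynomial matrix $D$. Since $R'$ is stabilizable, $\det D$ is Schur. Group the other rows by degree. By \eqref{eq:rowform} and \eqref{eq:II}, the matrix $\Theta$ is block lower triangular, and its diagonal blocks are $D$ and constant matrices. The nonzero polynomial $\det[R';K]$ is therefore a constant multiple of $\chi\det D$, which is Schur.

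\emph{Only if.} The true system lies in $\Sigma_\cD\cap\Spk$, so $K$ stabilizes it. We continue in three steps.

First, $\cN_\kappa\subseteq\spn R$. Otherwise $\kappa\geq1$, and we apply Lemma~\ref{lem:perturb} with $k=\kappa$ and an index $j$ that attains \eqref{eq:kappa}. As $\varepsilon\to0$, the polynomial $\det[R^\varepsilon;K]$ tends to $(z-\lambda)^{\kappa-\ell_j}\chi$, where $\kappa>\ell_j$. It is thus not Schur for small $\varepsilon$, a contradiction.

Second, the inclusion in \eqref{eq:II} holds for each $k\leq\ell$ with $\cN_k\not\subseteq\spn R$. Such an $\cN_k$ is spanned by its elements $\delta\notin\spn R$. Take one of them and any $j$ with $\ell_j\geq k$. Let $\theta_j\in\RR(z)$ be the coefficient of $R_j$ when $\delta$ is expanded in the rows of $[R;K]$. Since $\delta\in\cN_{\ell_j}$, Lemma~\ref{lem:perturb} at depth $\ell_j$ shows that
\begin{equation}
\label{eq:line}
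\det[R^\varepsilon;K]=(1+\varepsilon\theta_j)\chi
\end{equation}
is Schur for all but finitely many $\varepsilon$. Its degree and leading coefficient do not depend on $\varepsilon$, and Schur polynomials with given degree and leading coefficient form a bounded set. Hence $\theta_j=0$, as required.

Third, let $k$ be the largest integer in $[\kappa,h]$ with $\cN_k\subseteq\spn R$. We show that $\cN_k\subseteq\langle R\rangle$. By (F1), this gives \eqref{eq:I} and the remaining inclusions in \eqref{eq:II}. We may assume that $k\geq1$. Let $\mathcal S$ be the space of polynomial rows of degree less than $k$ in $\spn R_{\leq k}$. Then $\cN_k\subseteq\mathcal S$. This is clear if $k\geq\ell$, and otherwise it follows from the second step at depth $k+1$.

Put $\Xi\coloneqq\{\xi_\gamma\mid\gamma\in\mathcal S\}$. By (F2), we have $z\mathcal S\subseteq\mathcal S+\langle R\rangle$, so $\Xi A\subseteq\Xi$. The functionals $\xi\mapsto\xi A^tx_0$, $t\geq0$, thus form a Krylov sequence in the dual of $\Xi$. By Lemma~\ref{lem:auto}, they span this dual. Assume that some $\delta\in\cN_k$ has $\xi_\delta\neq0$. Then the functionals with $t\in[0,T-k]$ do not span the dual, so they are linearly independent. Consequently, some $\gamma\in\mathcal S$ satisfies $\gamma(\sigma)w(t)=u_1(t)$ for all $t\in[0,T-k]$. Let $e$ be the constant row that selects the first input $u_1$. We get $e-\gamma\in\cN_k$, and hence $e\in\spn R$. This contradicts (F2). Therefore, $\cN_k\subseteq\langle R\rangle$ by Lemma~\ref{lem:auto}. \hfill$\blacksquare$
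\end{pf}

We call $\cD$ \emph{complete for} a system in $\Sigma_\cD\cap\Sstab$ if $\rank H_h=n+mh$, with $n$ and $h$ computed from that system. For the true system, this means $\cN_h\subseteq\langle R\rangle$, and we just say that $\cD$ is \emph{complete}. Complete data satisfy \eqref{eq:I} and \eqref{eq:II} for every $K$, so they are informative. Since $H_h$ has $T-h+1$ columns, their length is at least
\begin{equation}
\label{eq:Tdet}
\Tdet\coloneqq n+(m+1)h-1.
\end{equation}

\begin{corollary}
\label{cor:complete}
The following statements hold:
\begin{enumerate}[label=(\alph*)]
\item If $\cD$ is complete for some $\bar R\in\Sigma_\cD\cap\Sstab$, then $\bar R$ is the true system.
\item If the true system is controllable, then $\cD$ is $\Scont$--informative for identification if and only if it is complete.
\end{enumerate}
\end{corollary}
\begin{pf}
(a) Apply Lemma~\ref{lem:others} with $(\bar R,R)$ in place of $(R,R')$. With $\bar h$ computed from $\bar R$, it gives $\ell\leq\bar h\leq T$ and $\langle R\rangle\subseteq\langle\bar R\rangle$. In particular, $\spn\bar R=\spn R$. Continue $\cD$ to a trajectory of $\bar R$. This is also a trajectory of the true system, and its initial state is $x_0$ because $T\geq\ell$. Lemma~\ref{lem:auto} now gives $\langle\bar R\rangle\subseteq\langle R\rangle$.

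(b) Let $\cD$ be complete and $R'\in\Sigma_\cD\cap\Scont$. Lemma~\ref{lem:others} gives $R'=DR$ with $D$ polynomial, and $D$ is unimodular since $R'$ is controllable. If $\cD$ is not complete, (F3) gives a row $\delta\in\cN_h\setminus\spn R$. Apply Lemma~\ref{lem:perturb} with $k=h$ and $j=p$. It yields an element of $\Sigma_\cD\cap\Scont$ with a row outside $\spn R$. \hfill$\blacksquare$
\end{pf}

Part (a) shows that completeness can be recognized from the data. It suffices to test one least-order solution of the linear equations \eqref{eq:consistent}. By Lemma~\ref{lem:others}, that solution is the true system whenever $\cD$ is complete.

\section{The Shortest Experiment for Stabilization}
\label{sec:shortest}

We now solve Problem~\ref{prob:1}(i). Let $\nu$ be the least order of a controller that stabilizes the true system and whose $m$ indices are all at least $\kappa$. For $\kappa=0$, this is just the least order of a stabilizing controller. Multiplying a row of $K$ by $z$ raises an index by one and preserves stability, so $\nu$ is well defined.

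\subsection{Constructing short experiments}

We start with an online rule that produces complete data. At time $t$, the output $y(t)$ is known. For each $k\in[1,\min\{L,t+1\}]$, consider the values of $u(t)$ for which $w_{[t-k+1,t]}$ lies in the span of the earlier $k$-windows. They form a possibly empty affine subspace of $\RR^m$. The \emph{greedy rule} selects $u(t)$ outside all of these subspaces that are different from $\RR^m$.

\begin{lemma}
\label{lem:greedy}
The greedy rule gives complete data of length $\Tdet$.
\end{lemma}
\begin{pf}
We use the invariance argument of \cite{hautus1977simple}. Since $h\geq\ell$, the window $w_{[t,t+h-1]}$ is an injective linear function of $\tilde x(t)\coloneqq[x(t);u_{[t,t+h-1]}]$. We have $\tilde x(t+1)=\tilde A\tilde x(t)+\tilde Bu(t+h)$ for a pair with $\cR(\tilde A,\tilde B)=\cR(A,B)\times\RR^{mh}$. The rule makes $\tilde x(0)$ nonzero. Let $\mathcal V$ be the span of $\tilde x(0),\dots,\tilde x(t)$, and suppose that the rule gives $\tilde x(t+1)\in\mathcal V$. Then every value of $u(t+h)$ does so. Hence, $\im\tilde B\subseteq\mathcal V$ and $\tilde A\mathcal V\subseteq\mathcal V$. As $\tilde x(0)\in\mathcal V$, it follows from \eqref{eq:excited} that $\mathcal V=\RR^{n+mh}$. Thus, the first $n+mh$ windows are independent. \hfill$\blacksquare$
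\end{pf}

Shorter experiments will come from feedback.

\begin{lemma}
\label{lem:closed}
Suppose that $\kappa<\ell$ and that $\im H_\ell$ contains all $\ell$-windows of the closed loop formed by $R$ and $K$. Then \eqref{eq:II} holds. If all indices of $K$ are at least $\kappa$, then \eqref{eq:I} holds as well.
\end{lemma}
\begin{pf}
Let $k\leq\ell$. By truncation, $\im H_k$ contains all closed-loop $k$-windows. By (F1), each element of $\cN_k$ is a polynomial combination of the rows of $[R;K]$ of degree less than $k$. \hfill$\blacksquare$
\end{pf}

The next lemma is a variant of a result of \cite{davison1973properties}, for a vector that need not lie in $\im B$.

\begin{lemma}
\label{lem:cyclic}
Let $(A,B,C)$ be any observable triple, and let $b\neq0$ be such that $(A,[\,B\ \ b\,])$ is controllable. Then $(A+BFC,b)$ is controllable for almost all $F$.
\end{lemma}
\begin{pf}
The determinant of the controllability matrix is a polynomial in $F$. It therefore suffices to find one $F\in\CC^{m\times p}$ for which $[\,\zeta I-A-BFC\ \ b\,]$ has full row rank for all $\zeta$. We use the formula
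\[
\max_F\rank(M+BFE)=\min\{\rank[\,M\ \ B\,],\rank[M;E]\},
\]
see \citep{anderson1981algebraic}. Take $M=[\,\zeta I-A\ \ b\,]$ and $E=[\,-C\ \ 0\,]$. By the Hautus test, the rank is full at all eigenvalues $\zeta$ of $A$ for $F$ outside a proper algebraic set.

Suppose that the rank drops at another point $\zeta$, with left null vector $\xi$. Then $\eta\coloneqq\xi BF$ satisfies $\xi=\eta C(\zeta I-A)^{-1}$. Hence, $\eta\neq0$ and
\[
\eta C(\zeta I-A)^{-1}b=0,\qquad \eta C(\zeta I-A)^{-1}BF=\eta.
\]
By observability, $C(zI-A)^{-1}b\neq0$. The first equation thus confines $(\zeta,\eta)$, with $\eta$ taken up to scale, to a set of dimension at most $p-1$. For each such pair, the solutions $F$ of the second equation form a set that is empty or has dimension $mp-p$. All these $F$ together lie in an algebraic set of dimension at most $mp-1$. \hfill$\blacksquare$
\end{pf}

\begin{lemma}
\label{lem:single}
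For almost all $F\in\RR^{m\times p}$ and $g\in\RR^m$, the following statements hold:
\begin{enumerate}[label=(\alph*)]
\item The single-input system $(A+BFC,Bg,C)$ is stabilizable, satisfies \eqref{eq:excited}, and has the indices $\ell_1,\dots,\ell_p$.
\item If $\ell\geq1$, the true system has a stabilizing controller with indices $0,\dots,0,\ell-1$, all of whose trajectories satisfy $u(t)-Fy(t)\in\im g$.
\end{enumerate}
In particular, if $\kappa<\ell$, then
\begin{equation}
\label{eq:nubound}
\nu\leq\ell-1+(m-1)\kappa.
\end{equation}
\end{lemma}
\begin{pf}
(a) Output feedback does not change the indices. The other claims follow from $\cR(A+BFC,Bg)=\cR(A,B)$. This equality is trivial if $B=0$. Otherwise, apply Lemma~\ref{lem:cyclic} to the restriction of the system to $\cR(A,B)$, with $b=Bg\neq0$.

(b) By \cite{brasch1970pole}, a minimal single-input system of lag at most $\ell$ has a stabilizing controller of order at most $\ell-1$. Apply this to the controllable part of the system in (a), call the scalar controller output $v$, and set $u=Fy+gv$. This controller is described by $m-1$ static equations and one equation of degree at most $\ell-1$. Multiplying the latter by a power of $z$ gives (b). Multiplying the static equations by $z^\kappa$ gives \eqref{eq:nubound}. \hfill$\blacksquare$
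\end{pf}

\subsection{From short data to a controller of low order}

The lower bound must cover arbitrary inputs and controllers of arbitrary order. We first relate the ranks of the Hankel matrices to the dimensions
\[
r_k\coloneqq\dim_{\RR(z)}\spn\cN_k.
\]

\begin{lemma}
\label{lem:count}
Let $k\geq1$ and $r_k<q$. Then $T\geq k$ and
\[
\rank H_k\geq\rank H_{k-1}+q-r_k.
\]
If $k\geq2$, the columns of $H_{k-1}$ are linearly dependent.
\end{lemma}
\begin{pf}
If $T<k$, then $\cN_k$ contains all constant rows and $r_k=q$. So $T\geq k$. For $k=1$, we have $\rank H_1=q-r_1$. Let $k\geq2$ and $\lambda\in\RR$. The evaluation map $\delta\mapsto\delta(\lambda)$ on $\cN_k$ has rank at most $r_k$. Its kernel consists of the rows $(z-\lambda)\gamma$ with $\deg\gamma<k-1$ for which the sequence $\gamma(\sigma)w(t)$, $t\in[0,T-k+1]$, is a multiple of
\[
v_\lambda\coloneqq[\,1\ \ \lambda\ \ \cdots\ \ \lambda^{T-k+1}\,].
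\]
This kernel has dimension $\dim\cN_{k-1}+e_\lambda$, where $e_\lambda=1$ if $v_\lambda$ lies in the row space of $H_{k-1}$, and $e_\lambda=0$ otherwise. Since $\dim\cN_k=qk-\rank H_k$, we obtain
\begin{equation}
\label{eq:increment}
\rank H_k\geq\rank H_{k-1}+q-r_k-e_\lambda.
\end{equation}
In particular, $\rank H_{k-1}\leq\rank H_k\leq T-k+1$. The $T-k+2$ columns of $H_{k-1}$ are thus dependent. The vectors $v_\lambda$ span $\RR^{1\times(T-k+2)}$, so $e_\lambda=0$ for some $\lambda$. Use this $\lambda$ in \eqref{eq:increment}. \hfill$\blacksquare$
\end{pf}

By this lemma, short data satisfy many independent equations of low degree. These equations need not define a proper controller, let alone a stabilizing one. The next lemma repairs both defects within the same degree bounds.

\begin{lemma}
\label{lem:extract}
Let $K$ stabilize $R$. For $c\geq0$, let $\mathcal V_c$ be the space of polynomial rows of degree at most $c$ in $\spn[R_{\leq c};K]$. Suppose that $\det[R;\Delta]\neq0$ for a matrix $\Delta$ with rows $\Delta_i\in\mathcal V_{c_i}$, $i\in[1,m]$. Then $R$ has a stabilizing controller with indices $c_1,\dots,c_m$.
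\end{lemma}
\begin{pf}
For all such $\Delta$, the degree of $\det[R;\Delta]$ is at most $n+\sum_ic_i$. Choose $\Delta$ such that the multiplicity of $0$ as a root of this determinant is maximal. We show that this $\Delta$ is the required controller.

Let $\hat\Delta_i$ be the coefficient of $z^{c_i}$ in $\Delta_i$. Assume that $\alpha R^\hi+\beta\hat\Delta=0$ for real rows $(\alpha,\beta)\neq0$. Then $\beta\neq0$. Among the $i$ with $\beta_i\neq0$, take one, $i_0$, for which $c\coloneqq c_{i_0}$ is largest, and scale so that $\beta_{i_0}=1$. By (F2), $\beta\hat\Delta$ lies in the row space of $[R_{\leq c};K]^\hi$. Since $[R;K]^\hi$ is nonsingular, $\alpha_j=0$ whenever $\ell_j>c$. Therefore,
\[
f\coloneqq\sum_{j:\ \ell_j\leq c}\alpha_jz^{c-\ell_j}R_j+\sum_{i:\ c_i\leq c}\beta_iz^{c-c_i}\Delta_i
\]
has degree less than $c$, and $zf\in\mathcal V_c$. Replacing $\Delta_{i_0}$ with $zf$ multiplies the determinant by $z$, contrary to maximality. Hence, $[R^\hi;\hat\Delta]$ is nonsingular. As $R^\hi=[\,0\ \ P\,]$, the matrix $\Delta$ is a controller with indices $c_i$.

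Now assume that $\det[R;\Delta]$ has a root $\zeta$ with $|\zeta|\geq1$. Let $\pi$ be the minimal polynomial of $\zeta$ over $\RR$, of degree $d\in\{1,2\}$. Take $(\alpha,\beta)\neq0$, real if $\zeta$ is real, with $\alpha R(\zeta)+\beta\Delta(\zeta)=0$. Since $K$ stabilizes $R$, the matrix $[R;K](\zeta)$ is nonsingular. Thus $\beta\neq0$, and we choose $i_0$, $c$ and the scaling as before. Moreover, $\Delta[R;K]^{-1}$ has no pole at $\zeta$. It follows that $\beta\Delta(\zeta)$ lies in the row space of $[R_{\leq c};K](\zeta)$, so again $\alpha_j=0$ whenever $\ell_j>c$.

Replace each entry of $\alpha$ and $\beta$ with the unique real polynomial of degree less than $d$ that takes this value at $\zeta$. Entries equal to $0$ or $1$ do not change. The real row $f\coloneqq\alpha R+\beta\Delta$ has degree at most $c+d-1$ and is divisible by $\pi$. Hence, $zf/\pi\in\mathcal V_c$. Replacing $\Delta_{i_0}$ with this row multiplies the determinant by $z/\pi$. Since $\pi(0)\neq0$, this contradicts maximality. Therefore, $\det[R;\Delta]$ is Schur. \hfill$\blacksquare$
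\end{pf}

To combine the two lemmas, we define
\begin{equation}
\label{eq:Trand}
\Trand\coloneqq n+2h-1+(m-1)\kappa.
\end{equation}

\begin{proposition}
\label{prop:lower}
Suppose that $\kappa<\ell$, that $K$ stabilizes all systems in $\Sigma_\cD\cap\Spk$, and that $T<\Trand$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\spn\cN_\ell=\spn[R_{<\ell};K]$.
\item $T\geq n+\ell-1+\nu$.
\item If $x_0=0$, then $T\geq n+\ell$.
\end{enumerate}
\end{proposition}
\begin{pf}
By Proposition~\ref{prop:inf}, \eqref{eq:I} and \eqref{eq:II} hold. For $k\in[1,\ell]$, let $p_k\geq1$ be the number of indices $\ell_i\geq k$, so that $\sum_kp_k=n$. Let $\mu_k\leq m$ be the dimension of $\spn\cN_k$ modulo $\spn R$. The sequence $\mu_k$ is nondecreasing, and $\mu_k=0$ for $k\leq\kappa$ by \eqref{eq:I}. By \eqref{eq:II}, the intersection of $\spn\cN_k$ and $\spn R$ is $\spn R_{<k}$. Hence,
\[
r_k=p-p_k+\mu_k<q.
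\]
Summing the inequality of Lemma~\ref{lem:count} over $k\in[1,\ell]$ gives
\begin{equation}
\label{eq:sum}
T-\ell+1\geq\rank H_\ell\geq n+\sum_{k=1}^\ell(m-\mu_k).
\end{equation}
For $i\in[1,m]$, let $c_i$ be the number of $k\in[1,\ell]$ with $\mu_k<i$. Then $c_i\geq\kappa$, and the last sum in \eqref{eq:sum} equals $\sum_ic_i$.

(a) If $\mu_\ell<m$, then $c_m=\ell$, and \eqref{eq:sum} gives $T\geq\Trand$. So $\mu_\ell=m$, and (a) follows from \eqref{eq:II} by comparing dimensions.

(b) We now have $c_i<\ell$ and $\mu_{c_i+1}\geq i$. We can thus choose rows $\Delta_i\in\cN_{c_i+1}$, one after another, that are independent modulo $\spn R$. By \eqref{eq:II}, $\Delta_i\in\mathcal V_{c_i}$. Lemma~\ref{lem:extract} gives $\nu\leq\sum_ic_i$, and (b) follows from \eqref{eq:sum}.

(c) Assume that $T<n+\ell$. Then $\mu_1=m$ by \eqref{eq:sum}. By \eqref{eq:II} and (F2), $\cN_1$ lies in the row space of $[R_{<1};K]^\hi$, and both spaces have dimension $r_1$. Hence, $K^\hi w(t)=0$ for $t\in[0,T-1]$, so $u(t)$ is a linear function of $y(t)$. If $x_0=0$, the data are zero. This contradicts $r_1<q$. \hfill$\blacksquare$
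\end{pf}

We can now state the first main result.

\begin{theorem}
\label{th:shortest}
The following statements hold:
\begin{enumerate}[label=(\alph*)]
\item If $\kappa\geq\ell$, then $\cD$ is informative if and only if it is complete, and
\[
T_*(x_0)=n+(m+1)\kappa-1=\Trand=\Tdet.
\]
\item If $\kappa<\ell$, and in particular if $n=N$, then
\[
T_*(x_0)=\begin{cases}n+\ell-1+\nu&\text{if }x_0\neq0,\\ n+\ell-1+\max\{\nu,1\}&\text{if }x_0=0.\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{pf}
(a) Here $h=\kappa$, so \eqref{eq:I} says that $\cD$ is complete. The claim follows from Proposition~\ref{prop:inf}, \eqref{eq:Tdet} and Lemma~\ref{lem:greedy}.

(b) Write the claimed value as $n+\ell-1+\nu'$. By \eqref{eq:nubound}, it is at most $\Trand$. Proposition~\ref{prop:lower} therefore rules out all shorter experiments.

For the converse, take a stabilizing controller of order $\nu'$ whose indices are at least $\kappa$. Choose its initial state such that $b\coloneqq[x_0;x_c(0)]\neq0$. The controller matrices act as a static output feedback on the observable triple
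\[
(\diag(A,0),\ \diag(B,I),\ \diag(C,I)).
\]
By \eqref{eq:excited}, Lemma~\ref{lem:cyclic} applies to this triple and $b$. An arbitrarily small change of the controller thus makes $b$ a cyclic vector of the closed loop. A small change preserves stability and observability. It also keeps the indices at least $\kappa$, since this means that the $\kappa$-step observability matrix of $(C_c,A_c)$ has full row rank. Run the resulting closed loop for $T=n+\ell-1+\nu'$ steps. Its states at the times $t\in[0,T-\ell]$ form a basis, so $\im H_\ell$ contains all closed-loop $\ell$-windows. By Lemma~\ref{lem:closed} and Proposition~\ref{prop:inf}, the data are informative. \hfill$\blacksquare$
\end{pf}

For $n=N$ and $x_0\neq0$, computing $T_*(x_0)$ from a model is thus equivalent to computing the least order of a stabilizing controller. In particular, $T_*(x_0)=n+\ell-1$ if and only if the system can be stabilized by static output feedback. The computational hardness of that problem is studied in \citep{ahmadi2026complexity}.

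\section{Online Experiment Design}
\label{sec:online}

The experiment in the proof of Theorem~\ref{th:shortest}(b) uses a stabilizing controller, which is what the experimenter is looking for. We now turn to Problem~\ref{prob:1}(ii). Call integers $0\leq\ell_1\leq\dots\leq\ell_p\leq L$ \emph{admissible} if their sum is at most $N$. They determine $\kappa$, $\Tdet$ and $\Trand$. A controllable system $R^\circ$ with these indices is given by
\begin{equation}
\label{eq:base}
(\sigma-i)^{\ell_i}y_i=u_1\ \text{ if }\ell_i\geq1,\qquad y_i=0\ \text{ if }\ell_i=0,
\end{equation}
for $i\in[1,p]$.

\subsection{Deterministic strategies}

\begin{theorem}
\label{th:det}
The following statements hold:
\begin{enumerate}[label=(\alph*)]
\item For every true system and initial state, the greedy rule gives informative data of length $\Tdet$.
\item For every deterministic strategy and all admissible indices, there are a controllable system with these indices and an initial state for which the data are not informative at any length $T<\Tdet$.
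\end{enumerate}
\end{theorem}
\begin{pf}
Part (a) follows from Lemma~\ref{lem:greedy}. For (b), Theorem~\ref{th:shortest}(a) allows us to assume that $\kappa<\ell$.

Let $\bar R$ consist of the first $p-1$ equations in \eqref{eq:base}, in the variables $\bar w=[u;y_1;\dots;y_{p-1}]$. Run the strategy with these outputs generated from the zero state, and report $y_p=0$ at all times. Put $t_0\coloneqq n+m\ell-2$. The $\ell$-windows of $\bar R$ form a space of dimension $n-\ell+m\ell$. This exceeds by one the number of windows of $\bar w$ that start at a time in $[0,t_0-\ell]$. Hence, some row $\delta\notin\langle\bar R\rangle$ of degree less than $\ell$ annihilates the latter windows. By (F3), $\delta\notin\spn\bar R$. Take $\lambda\in\RR$ at which $[\bar R;\delta]$ has full row rank, and define
\[
R\coloneqq\begin{bmatrix}\bar R&0\\ \delta&(z-\lambda)^\ell\end{bmatrix}.
\]
This system has the prescribed indices. It is controllable, because $R(\zeta)$ has full row rank both for $\zeta=\lambda$ and for $\zeta\neq\lambda$. By \eqref{eq:consistent}, it generates the reported data up to $y(t_0)$ from some state $x_0$. When the strategy is applied to $R$ from $x_0$, it therefore observes $y_p(t)=0$ for $t\in[0,t_0]$.

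Let $T\leq\Tdet-1=t_0+\ell$. Then the constant row that selects $y_p$ lies in $\cN_\ell$. This row is $R_p^\hi$. If \eqref{eq:II} held for some $K$, then (F2) would place it in the row space of $[R_{<\ell};K]^\hi$. This is impossible, as $[R;K]^\hi$ is nonsingular. By Proposition~\ref{prop:inf}, the data are not informative. \hfill$\blacksquare$
\end{pf}

By Corollary~\ref{cor:complete}(b) and Lemma~\ref{lem:greedy}, $\Tdet$ is also the shortest length for identifying a controllable system. In the worst case, a deterministic strategy thus gains nothing from aiming only at stabilization.

\subsection{Randomized strategies}

Algorithm~\ref{alg:rand} closes a random static loop and identifies the resulting system along one random input direction. It excites the other directions only as far as the slack in the bounds requires.

\begin{algorithm}
\caption{Randomized experiment design}
\label{alg:rand}
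\begin{algorithmic}[1]
\Require the bounds $L$ and $N$
\State draw $F\in\RR^{m\times p}$ and $g\in\RR^m$ with independent standard Gaussian entries
\State extend $g$ to a basis $g,g_2,\dots,g_m$ of $\RR^m$
\Repeat
\State select $v(t)\in\RR$ by the greedy rule for $(v,y)$
\State apply $u(t)=Fy(t)+gv(t)$ and measure $y(t+1)$
\Until{the data $(v,y)$ are complete for some consistent stabilizable single-input system within the bounds}
\State compute $\kappa$ from the indices of that system
\If{$\kappa\geq1$}
\For{$i=2,\dots,m$}
\State apply $u=Fy+g_i$ for one step
\State apply $u=Fy$ for $\kappa-1$ steps
\EndFor
\EndIf
\Ensure the collected data $\cD$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:rand}
The following statements hold:
\begin{enumerate}[label=(\alph*)]
\item For every true system and initial state, with probability one, Algorithm~\ref{alg:rand} returns informative data of length $\Trand$.
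\item For every randomized strategy and all admissible indices, there are a controllable system with these indices and an initial state for which, with positive probability, the data are not informative at any length $T<\Trand$.
\end{enumerate}
\end{theorem}
\begin{pf}
(a) With probability one, $(F,g)$ is as in Lemma~\ref{lem:single}. Apply Lemma~\ref{lem:greedy} and Corollary~\ref{cor:complete}(a) to the single-input system, which has the same $n$, $\kappa$ and $h$ as the true one. The first loop stops after exactly $n+2h-1$ steps and yields the correct $\kappa$. The total length is thus $\Trand$. For each $k\in[1,h]$, the space $\im H_k$ contains all windows in $\fB_k$ along which $u-Fy\in\im g$.

If $\kappa\geq1$, consider the map $\fB_\kappa\to(\RR^m/\im g)^\kappa$ that records $u-Fy$ modulo $\im g$. We have just seen that its kernel lies in $\im H_\kappa$. Each of the last $(m-1)\kappa$ columns of $H_\kappa$ contains exactly one pulse $g_i$, and each pulse occurs once in each position. These columns are mapped to a basis. Hence $\im H_\kappa=\fB_\kappa$, so \eqref{eq:I} holds. It holds trivially if $\kappa=0$.

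If $\kappa\geq\ell$, this shows that $\cD$ is complete. Otherwise, Lemma~\ref{lem:closed} gives \eqref{eq:II} for the controller of Lemma~\ref{lem:single}(b). In both cases, $\cD$ is informative.

(b) By Theorem~\ref{th:shortest}(a), we may assume that $\kappa<\ell$. The idea is that short informative data fix the relevant part of the controller before the sample that decides stability has been measured.

Let $p_\ell$ be the number of rows of degree $\ell$ in $R^\circ$. Add to these rows a $p_\ell\times q$ polynomial matrix $\Theta$ of degree less than $\ell$. Call the resulting system $R^\Theta$ and its rows of degree $\ell$ together $Q^\Theta$. The other rows, $R_{<\ell}$, do not depend on $\Theta$. In observer canonical form, $R^\Theta$ reads
\begin{equation}
\label{eq:observer}
y_i(t)=b_i(t)-\sum_{k<\ell_i}R^\Theta_{ik}\,w(t-\ell_i+k).
\end{equation}
Here $R^\Theta_{ik}$ is the coefficient of $z^k$ in row $i$, and $w$ is zero at negative times. The numbers $b_i(t)$ with $t<\ell_i$ are the entries of $x_0$, and $b_i(t)=0$ for $t\geq\ell_i$. Draw the coefficients of $\Theta$ and the entries of $x_0$ as independent standard Gaussians, independently of the seed. Since $R^\circ$ is controllable, $R^\Theta$ is controllable almost surely.

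Write $\cN(t)$ for the space $\cN_\ell$ of the data of length $t$, and put $\cM(t)\coloneqq\spn\cN(t)$. These spaces depend only on $w_{[0,t-1]}$ and are nonincreasing in $t$. Let $\tau\geq1$ be the first $t$ with $\dim\cM(t)\leq q-p_\ell$. If the data are informative at some length $T<\Trand$, then Proposition~\ref{prop:lower}(a) shows that $\tau\leq T$ and $\cM(\tau)=\cM(T)$. Hence,
\begin{equation}
\label{eq:event}
\cM(\tau)=\spn[R_{<\ell};K]\ \text{ for some $K$ that stabilizes }R^\Theta.
\end{equation}

Fix $t<\Trand$, and condition on the seed and on a history $w_{[0,t-1]}$ with $\tau=t$. By \eqref{eq:observer}, each output is an affine measurement of $(\Theta,x_0)$ whose coefficients are determined by the past. The conditional law of $(\Theta,x_0)$ is therefore the Gaussian law conditioned on the corresponding affine equations. The equations at times before $\ell$ do not constrain $\Theta$, since each of those that involve $\Theta$ has its own entry of $x_0$. So the conditional law of $\Theta$ has full support on an affine space $\mathcal A$ whose directions are the matrices with rows in $\cN(t-1)$.

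We claim that \eqref{eq:event} fails on a nonempty open subset of $\mathcal A$. We may suppose that it holds for some $\Theta_0\in\mathcal A$, with a controller $K_0$. Let $Z$ be a basis of $\cM(t)$ as in (F3). Whenever \eqref{eq:event} holds for $\Theta$ and $K$, we have $[R_{<\ell};K]=DZ$ with $D$ polynomial, and
\[
\det[R^\Theta;K]=\pm\det D\,\det[Q^\Theta;Z].
\]
Both factors are then Schur. The first depends only on $K$, and the second only on $\Theta$. Consequently, $K_0$ stabilizes $R^\Theta$ for \emph{every} $\Theta\in\mathcal A$ that satisfies \eqref{eq:event}.

By the definition of $\tau$, there is a row $\delta\in\cN(t-1)\setminus\cM(t)$. In its expansion in the rows of $[R^{\Theta_0};K_0]$, some row of $Q^{\Theta_0}$ has a nonzero coefficient. Add $\varepsilon\delta$ to that row, which keeps $\Theta$ in $\mathcal A$. As in \eqref{eq:line}, the closed-loop polynomial with $K_0$ has a root of modulus greater than one for large $\varepsilon$. This property is open in $\mathcal A$, which proves the claim.

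Thus, for each $t<\Trand$, the conditional probability of \eqref{eq:event} is less than one on the event $\tau=t$. The probability of informative data at a length $T<\Trand$ is therefore less than one. By Fubini's theorem, the same holds for some fixed controllable $R^\Theta$ and $x_0$. \hfill$\blacksquare$
\end{pf}

The saving in Theorem~\ref{th:rand}(a) cannot be obtained by applying white noise to all inputs. Let $\ell\geq2$ and $T<(m+1)(\ell-1)$. Then the input rows of $H_{\ell-1}$ form a matrix with at least as many rows as columns. This matrix has full column rank for unit pulses $\ell-1$ steps apart, as in \citep{alsalti2023design}, and hence for almost every input sequence. By Lemma~\ref{lem:count}, we then have $r_\ell=q$, so \eqref{eq:II} fails.

As an example, take a minimal system with $p=1$, $m=20$ and $n=\ell=10$. For $L=N=10$, identification takes $219$ samples, and so does deterministic stabilization in the worst case. Algorithm~\ref{alg:rand} takes $29$ samples, and $T_*(x_0)$ lies between $19$ and $28$. For $L=N=11$, every informative experiment on the same system has at least $240$ samples.

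\section{Input-State Data}
\label{sec:state}

We return to the setting of \cite{shakouri2025exp}. There, the state $y=x\in\RR^p$ of a stabilizable pair is measured. The data are called informative if one static gain stabilizes all stabilizable pairs that are consistent with them. As before, $n\leq p$ denotes the dimension of $\cR(A,[\,B\ \ x_0\,])$. By \cite[Props.~11, 12 and Lem.~13]{shakouri2025exp}, the data are informative in this sense if and only if one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $n<p$ and $\rank H_1=n+m$;
\item $n=p$ and $\im[F;I]\subseteq\im H_1$ for some stabilizing gain $F$ of the true system.
\end{enumerate}

\begin{lemma}
\label{lem:state}
This notion of informativity agrees with Definition~\ref{def:inf}(ii) for $\Spk=\Sstab$, $L=1$ and $N=p$.
\end{lemma}
\begin{pf}
If $n<p$, then $\kappa=1\geq\ell$, and (i) is the condition in Theorem~\ref{th:shortest}(a). If $n=p$, then $\kappa=0$ and $\ell=1$. Proposition~\ref{prop:inf} then asks for a stabilizing controller with $\cN_1\subseteq\spn K$. Under (ii), we can take $K=[\,I\ \ {-F}\,]$.

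Conversely, let $K$ be such a controller. The rows in $\spn K$ annihilate its responses from $x_c(0)=0$. Hence, from every state $x(0)$, the system has a trajectory that converges to zero and satisfies $w(t)\in\im H_1$ for all $t$. We can therefore write $\im H_1$ as the set of all $[F_0x+Ev;x]$ for some matrices $F_0$ and $E$, and the pair $(A+BF_0,BE)$ is stabilizable. If $F_1$ is a stabilizing gain for this pair, then $F=F_0+EF_1$ satisfies (ii). \hfill$\blacksquare$
\end{pf}

The case $n<p$ of part (a) below is Theorem~17 of \cite{shakouri2025exp}. The other two values in (a) are in line with the sample counts in \citep{werner2024sample} and with the rank criterion for $x_0=0$ in \citep{peregudin2026minimal}. Parts (b)--(d) answer the question of how $T_*(x_0)$ can be attained.

\begin{corollary}
\label{cor:state}
For input-state data from a stabilizable system with $p$ states, the following statements hold:
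\begin{enumerate}[label=(\alph*)]
\item If $n<p$, then $T_*(x_0)=n+m$. If $n=p$, then $T_*(x_0)=p$ for $x_0\neq0$, and $T_*(0)=p+1$.
\item With probability one, Algorithm~\ref{alg:rand} returns informative data of length $T_*(x_0)$ if $n<p$ or $x_0=0$, and of length $T_*(x_0)+1$ otherwise.
\item Every deterministic strategy needs at least $p+m$ samples on some controllable system with $x_0=0$.
\item For every randomized strategy, $x_0\neq0$ and $\varepsilon>0$, there is a controllable system on which the data of length $T_*(x_0)$ are informative with probability at most $\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{pf}
If $n=p$, then $\nu=0$. Parts (a)--(c) follow from Lemma~\ref{lem:state} and Theorems~\ref{th:shortest}, \ref{th:det} and~\ref{th:rand}. For (c), note that when all indices equal one, the output of the system in the proof of Theorem~\ref{th:det}(b) is its state, and it starts at zero.

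For (d), draw the entries of $(A,B)$ as independent centered Gaussians with variance $s^2$. The pair is controllable almost surely. Let $X_-$ have the columns $x(0),\dots,x(p-1)$, and let $X_+$ have the columns $x(1),\dots,x(p)$. By (ii), informativity at length $p$ requires that $X_-$ is nonsingular and that all eigenvalues of $X_-^{-1}X_+$ lie in the open unit disk. The trace of this companion matrix is $\eta x(p)$, where $\eta$ is the last row of $X_-^{-1}$. Here $\|\eta\|=1/d$, where $d$ is the distance from $x(p-1)$ to the span of the earlier states.

Given the seed and $w_{[0,p-1]}$, the vector $x(p)$ is Gaussian with covariance $(sd')^2I$. Here $d'\geq d$ is the distance from $w(p-1)$ to the span of the earlier $w(t)$. The trace is thus conditionally Gaussian with standard deviation at least $s$. It lies in $(-p,p)$ with probability at most $p/s$. Take $s=p/\varepsilon$ and apply Fubini's theorem. \hfill$\blacksquare$
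\end{pf}

\section{Conclusions and Discussion}

In Section~\ref{sec:shortest}, we have found the exact length of the shortest noise-free experiment for stabilization of a strictly proper system, for all bounds on the order and lag. When the order bound is attained, the term $m\ell$ in the length for identification is replaced by the least order of a stabilizing controller, up to the one-sample exception at $x_0=0$. When neither bound is attained, a controllable system can be stabilized from data only if the data identify it. The saving offered by direct design thus depends on how tight the prior knowledge of the order and lag is.

In Sections~\ref{sec:online} and~\ref{sec:state}, we have determined how much of this saving is available without knowledge of the system. In the worst case, deterministic strategies obtain none of it. When the order bound is attained, a random static loop and a random input direction give a length that does not depend on $m$. For input-state data, this design is within one sample of the shortest experiment on every stabilizable system, and no strategy removes that sample on all systems.

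The lower bound for randomized input-output strategies concerns guarantees that hold with probability one. We have not determined what can be gained there by allowing a small probability of failure. Systems with feedthrough and noisy data are also not covered.

\end{document}
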